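# A short proof of the V-cycle bound for nonsymmetric algebraic multigrid with compatible transfer operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nabben and Rooch recently extended McCormick's V-cycle bound to nonsymmetric and indefinite matrices. Their setting uses the norm of a Hermitian positive definite matrix $B$, $B$-orthogonal coarse-grid corrections, and a post-smoother that is the $B$-adjoint of the pre-smoother. If McCormick's smoothing property holds with constant $\alpha$ on all levels, then the error operator $E$ has norm at most $\alpha$. We prove this theorem in full by a single induction, which carries the inequality $\|Ex\|_B^2\le\alpha\operatorname{Re}\langle Ex,x\rangle_B$ from one level to the next. The proof uses no half-cycles, no duality argument, no self-adjointness of $E$ and no spectral theory. Under the same assumptions, it also covers any positive numbers of pre- and post-smoothing steps and, if the smoothers are $B$-normal, the cycle that uses the same smoother in both stages.

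## 1. Introduction

Algebraic multigrid (AMG) methods solve a nonsingular linear system $Ax=b$ by combining a smoother with corrections from smaller systems. For Hermitian positive definite (HPD) matrices $A$, their convergence is measured in the $A$-norm. A central result is the V-cycle bound of McCormick [6, 7], in which each condition involves only two consecutive levels. Napov and Notay [10] showed that it is the best among several classical bounds of this kind.

A nonsymmetric matrix induces no norm, and its coarse-grid correction is in general an oblique projection. Compatible transfer operators, studied by Southworth and Manteuffel [11], make this projection orthogonal in the inner product of an HPD matrix $B$. Nabben and Rooch built a two-grid theory on this idea [8] and then extended McCormick's bound to the resulting V-cycle [9, Theorem 4.2]. Their theorem is the subject of this paper.

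There are two standard short routes to such a bound.

The first is McCormick's and is followed in [9]; see also [5, section 1]. It introduces a fine-to-coarse and a coarse-to-fine half-cycle. One induction shows that the V-cycle is their product, a second that they are adjoint to each other, and a third estimates one of them. The identity $\|CC^+\|_B=\|C\|_B^2$ for the $B$-adjoint $C^+$ then gives the result.

The second, used in the HPD case, goes back to Braess and Hackbusch [2]; see [12]. It is described in [4, Remark 2.5] as perhaps the shortest V-cycle proof. It starts from an inequality for the pre-smoother, which must first be derived from McCormick's hypothesis by duality. One then shows inductively that the error operator is self-adjoint and that its quadratic form lies between $0$ and $\alpha$. The spectral theorem converts this into a norm bound.

Here we compare the squared norm directly with the quadratic form. For compatible transfer operators and adjoint post-smoothing, the error operator $E$ satisfies
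$$\|Ex\|_B^2\le\alpha\operatorname{Re}\langle Ex,x\rangle_B .\tag{1.1}$$
One application of McCormick's smoothing property, in its original form, passes (1.1) to the next finer level. The Cauchy–Schwarz inequality then gives $\|E\|_B\le\alpha$.

For $\alpha>0$, property (1.1) is known as $1/\alpha$-cocoercivity [1]. The closest earlier argument that we know is due to Hu, Vassilevski and Xu [4, proof of Theorem 3.6]. To compare nonlinear cycles with the V-cycle for positive definite problems, they carry out the computation (3.4) below with $\alpha=1$, taking the coarse-level relation from the orthogonality of conjugate gradient residuals. That case gives no contraction factor. Our observation is that the version with weight $\alpha$ can serve as its own induction hypothesis, and that McCormick's smoothing property is exactly what the induction step requires.

Section 2 fixes the notation. Section 3 contains the proof and its consequences. Section 4, which is independent of section 3, gives a short derivation of the two-grid identities and comparison results of [9]. No result from the cited papers is used in the proofs.

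## 2. Notation and preliminaries

Let $A\in\mathbb C^{n\times n}$ be nonsingular and let $B\in\mathbb C^{n\times n}$ be HPD. We write $\langle x,y\rangle_B=y^HBx$ and denote the induced vector and matrix norms by $\|\cdot\|_B$. The range of a matrix $C$ is $\mathcal R(C)$. The $B$-adjoint $C^+=B^{-1}C^HB$ satisfies
$$\langle C^+x,y\rangle_B=\langle x,Cy\rangle_B .$$
We call $C$ *$B$-normal* if $CC^+=C^+C$. In that case $\|Cx\|_B=\|C^+x\|_B$ for all $x$.

The hierarchy is that of [9]. Let $n=n_0>n_1>\dots>n_L\ge1$, $A_0=A$ and $B_0=B$. For $k=0,\dots,L-1$, choose $P_k,R_k\in\mathbb C^{n_k\times n_{k+1}}$ of full rank and coarse matrices such that
$$\mathcal R(P_k)=\mathcal R(B_k^{-1}A_k^HR_k),\qquad A_{k+1}=R_k^HA_kP_k,\qquad B_{k+1}=P_k^HB_kP_k .\tag{2.1}$$
Every $B_k$ is HPD. On level $k$ we abbreviate the $B_k$-inner product and norm by $\langle\cdot,\cdot\rangle_k$ and $\|\cdot\|_k$, and adjoints refer to $B_k$. We set
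$$Q_k=A_{k+1}^{-1}R_k^HA_k,\qquad \Pi_k=P_kQ_k,\qquad W_k=\{w:\ P_k^HB_kw=0\}.$$
Thus $W_k$ is the $B_k$-orthogonal complement of $\mathcal R(P_k)$. The following standard fact is all that we need about the transfer operators.

**Lemma 2.1.** *Let (2.1) hold and $0\le k<L$. Then $A_{k+1}$ is nonsingular. Every $y\in\mathbb C^{n_k}$ has a unique splitting $y=w+P_kz$ with $w\in W_k$, and $Q_ky=z$, $\Pi_ky=P_kz$. For all $w\in W_k$ and $u,z\in\mathbb C^{n_{k+1}}$,*
$$\langle w+P_ku,\;w+P_kz\rangle_k=\|w\|_k^2+\langle u,z\rangle_{k+1}.\tag{2.2}$$

*Proof.* By (2.1), $P_k^HB_k=S^HR_k^HA_k$ for a nonsingular matrix $S$. Hence $B_{k+1}=S^HA_{k+1}$, so $A_{k+1}$ is nonsingular and $Q_k=B_{k+1}^{-1}P_k^HB_k$. This gives $Q_kP_k=I$ and $Q_kw=0$ for $w\in W_k$. The splitting is the orthogonal decomposition along $W_k$ and $\mathcal R(P_k)$. In (2.2) the mixed terms vanish, and $\langle P_ku,P_kz\rangle_k=\langle u,z\rangle_{k+1}$ by (2.1). ∎

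Given nonsingular smoothers $M_k$, put $H_k=I-M_k^{-1}A_k$, so that $H_k^+=I-(M_k^{-1}A_k)^+$. The two V-cycle error operators of [9] are zero on level $L$. For $k=L-1,\dots,0$ they are
$$E_{k,+}^{\nu_1,\nu_2}=(H_k^+)^{\nu_2}\big(I-P_k(I-E_{k+1,+}^{\nu_1,\nu_2})Q_k\big)H_k^{\nu_1},\tag{2.3}$$
$$E_{k}^{\nu_1,\nu_2}=H_k^{\nu_2}\big(I-P_k(I-E_{k+1}^{\nu_1,\nu_2})Q_k\big)H_k^{\nu_1}.\tag{2.4}$$
We write $E_{k,+}$ for $E_{k,+}^{1,1}$.

## 3. Convergence of the V-cycle

### 3.1. The main theorem

The next result is [9, Theorem 4.2].

**Theorem 3.1.** *Consider the hierarchy (2.1). Let $\alpha\in[0,1)$ and assume the smoothing property*
$$\|H_k^+e\|_k^2\le\alpha\|(I-\Pi_k)e\|_k^2+\|\Pi_ke\|_k^2\tag{3.1}$$
*for all $e\in\mathbb C^{n_k}$ and $k=0,\dots,L-1$. Then*
$$\|E_{k,+}\|_k\le\alpha\qquad\text{for } k=0,\dots,L.\tag{3.2}$$

*Proof.* We show by induction from $k=L$ to $k=0$ that
$$\|E_{k,+}x\|_k^2\le\alpha\operatorname{Re}\langle E_{k,+}x,x\rangle_k\qquad\text{for all }x\in\mathbb C^{n_k}.\tag{3.3}$$
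By the Cauchy–Schwarz inequality, this implies (3.2).

For $k=L$ both sides of (3.3) vanish. Let $k<L$. Split $H_kx=w+P_kz$ as in Lemma 2.1 and put $u=E_{k+1,+}z$. Then (2.3) reads $E_{k,+}x=H_k^+(w+P_ku)$, and
$$
\begin{aligned}
\|E_{k,+}x\|_k^2&\le\alpha\|w\|_k^2+\|u\|_{k+1}^2&&\text{by (3.1)}\\
&\le\alpha\big(\|w\|_k^2+\operatorname{Re}\langle u,z\rangle_{k+1}\big)&&\text{by (3.3) on level }k+1\\
&=\alpha\operatorname{Re}\langle w+P_ku,\;H_kx\rangle_k&&\text{by (2.2)}\\
&=\alpha\operatorname{Re}\langle E_{k,+}x,x\rangle_k&&\text{by the definition of }H_k^+.\qquad∎
\end{aligned}\tag{3.4}
$$

**Remark 3.2.** The standing assumption $\|H_k\|_k<1$ of [9] is not used, and $\alpha=0$ needs no separate treatment. The proof also never uses that $E_{k+1,+}$ is self-adjoint, or even linear. Hence the exact solve on level $L$ may be replaced by any solver whose error map satisfies (3.3), and still $\|E_{k,+}x\|_k\le\alpha\|x\|_k$ for all $x$ and $k$.

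### 3.2. Consequences

We first identify the smallest admissible $\alpha$, which gives [9, Corollary 4.3]. The symmetrized smoother is defined by
$$\widehat M_k^{-1}=B_k^{-1}-H_kB_k^{-1}H_k^H=(I-H_kH_k^+)B_k^{-1}.$$
It is Hermitian and satisfies
$$(B_ke)^H\widehat M_k^{-1}(B_ke)=\|e\|_k^2-\|H_k^+e\|_k^2 .\tag{3.5}$$
Since $\|H_k^+\|_k=\|H_k\|_k$, it is HPD whenever $\|H_k\|_k<1$.

**Corollary 3.3.** *Consider the hierarchy (2.1) and assume $\|H_k\|_k<1$ for $k=0,\dots,L-1$. Put*
$$C_k=\max_{r\ne0}\frac{\|(I-\Pi_k)B_k^{-1}r\|_k^2}{\|r\|_{\widehat M_k^{-1}}^2},\qquad C_V=\max_{0\le k<L}C_k .$$
*Then $\alpha_k=1-1/C_k$ lies in $[0,1)$ and is the smallest constant for which (3.1) holds on level $k$. Consequently,*
$$\|E_{0,+}\|_B\le\max_{0\le k<L}\alpha_k=1-\frac1{C_V}.$$

*Proof.* We have $\|\Pi_ke\|_k^2=\|e\|_k^2-\|(I-\Pi_k)e\|_k^2$. Together with (3.5), this turns (3.1) into
$$(1-\alpha)\|(I-\Pi_k)e\|_k^2\le\|B_ke\|_{\widehat M_k^{-1}}^2 .$$
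This holds for all $e$ if and only if $(1-\alpha)C_k\le1$. Taking $r=B_ke$ with $0\ne e\in W_k$ in the definition of $C_k$ and using (3.5) gives $C_k\ge1$. Now apply Theorem 3.1. ∎

If $(M_k^{-1}A_k)^+=M_k^{-1}A_k$ on all levels, then (2.3) and (2.4) coincide, and Theorem 3.1 gives [9, Corollary 4.5]. The computation (3.4) shows that normality suffices, and that the numbers of smoothing steps may differ. For HPD matrices, such nonsymmetric cycles are usually treated with two different half-cycles; see [5, section 1].

**Corollary 3.4.** *Let the assumptions of Theorem 3.1 hold and let $\nu_1,\nu_2\ge1$. Then $\|E_{k,+}^{\nu_1,\nu_2}\|_k\le\alpha$ for all $k$. If, in addition, $M_k^{-1}A_k$ is $B_k$-normal for $k=0,\dots,L-1$, then also $\|E_k^{\nu_1,\nu_2}\|_k\le\alpha$ for all $k$.*

*Proof.* By (3.1), $\|H_k^+e\|_k\le\|e\|_k$. Hence (3.1) remains true when $H_k^+$ is replaced by $(H_k^+)^\nu$ with $\nu\ge1$. In the normal case $\|H_ke\|_k=\|H_k^+e\|_k$, so it also remains true for $H_k^\nu$.

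Put $Z_k=E_{k,+}^{\nu_1,\nu_1}$. The proof of Theorem 3.1 with $H_k^{\nu_1}$ in place of $H_k$ gives $\|Z_k\|_k\le\alpha$. Let $F_k$ be either operator in the statement. We claim that
$$\|F_kx\|_k^2\le\alpha\operatorname{Re}\langle Z_kx,x\rangle_k\qquad\text{for all }x.$$
This is clear for $k=L$. For $k<L$, split $H_k^{\nu_1}x=w+P_kz$. The post-smoother of $F_k$ satisfies (3.1), so the induction hypothesis and (2.2) give
$$\|F_kx\|_k^2\le\alpha\|w\|_k^2+\|F_{k+1}z\|_{k+1}^2\le\alpha\big(\|w\|_k^2+\operatorname{Re}\langle Z_{k+1}z,z\rangle_{k+1}\big)=\alpha\operatorname{Re}\langle Z_kx,x\rangle_k .$$
This proves the claim, and the right-hand side is at most $\alpha^2\|x\|_k^2$. ∎

## 4. Two-grid convergence

For $L=1$ the norm can be computed exactly. The following theorem collects the identities and comparison results of [9, subsections 3.1 and 3.2]. In the HPD case, the formula with $K$ is that of Falgout, Vassilevski and Zikatanov [3]. The proof is a standard duality argument.

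We omit the level index $0$. For $\nu\ge1$ put $T=H^\nu$ and $\widehat X^{-1}=(I-TT^+)B^{-1}$. If $\|H\|_B<1$, then $\widehat X$ is HPD as in (3.5), and we define
$$K=\max_{v\ne0}\,\min_z\frac{\|v-Pz\|_{\widehat X}^2}{\|v\|_B^2}.$$
For $\nu=1$ we have $\widehat X=\widehat M$. For $B$-normal $H$ we have $\widehat X^{-1}B=I-(I-\widehat M^{-1}B)^\nu$. We write $\lambda_{\min}^+$ for the smallest positive eigenvalue.

**Theorem 4.1.** *Let (2.1) hold with $L=1$, and let $\|H\|_B<1$ and $\nu\ge1$. Then*
$$\|E_+^{\nu,\nu}\|_B=\|E_+^{\nu,0}\|_B^2=\|E_+^{0,\nu}\|_B^2=1-\lambda_{\min}^+\big(\widehat X^{-1}B(I-\Pi)\big)=1-\frac1K .$$
*These norms do not increase if $(P,R)$ is replaced by another pair satisfying (2.1) for which $\mathcal R(P)$, or equivalently $\mathcal R(R)$, is larger. If $M^{-1}A$ is $B$-normal, the same statements hold for $E^{\nu,\nu}$, $E^{\nu,0}$ and $E^{0,\nu}$.*

*Proof.* Let $Y=E_+^{0,\nu}=T^+(I-\Pi)$. Since $\Pi$ is a $B$-orthogonal projection, $Y^+=E_+^{\nu,0}$ and $YY^+=E_+^{\nu,\nu}$. This gives the first two equalities. By (3.5) with $T$ in place of $H$,
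$$\|Y\|_B^2=\max_{0\ne w\in W}\frac{\|T^+w\|_B^2}{\|w\|_B^2}=1-\mu,\qquad \mu=\min_{0\ne w\in W}\frac{\|Bw\|_{\widehat X^{-1}}^2}{\|w\|_B^2}>0 .$$
Enlarging $\mathcal R(P)$ shrinks $W$, which proves the comparison statement.

The matrix $(I-\Pi)\widehat X^{-1}B(I-\Pi)$ is $B$-self-adjoint, vanishes on $\mathcal R(P)$ and maps $W$ into itself. Its smallest Rayleigh quotient on $W$ is $\mu$, so $\mu$ is its smallest positive eigenvalue. It has the same eigenvalues as $\widehat X^{-1}B(I-\Pi)$, which gives the third equality.

The $\widehat X$-orthogonal complement of $\mathcal R(P)$ is $\widehat X^{-1}BW$. Therefore
$$\min_z\|v-Pz\|_{\widehat X}=\max_{0\ne w\in W}\frac{|\langle v,w\rangle_B|}{\|Bw\|_{\widehat X^{-1}}}.$$
Maximizing over $\|v\|_B=1$ gives $K=1/\mu$.

Finally, if $M^{-1}A$ is $B$-normal, then so is $T$. Hence $\|TC\|_B=\|T^+C\|_B$ for every matrix $C$, and exchanging the post-smoother does not change any of the norms. ∎

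## 5. Conclusion

For compatible transfer operators and adjoint post-smoothing, McCormick's smoothing property passes the inequality $\|Ex\|_B^2\le\alpha\operatorname{Re}\langle Ex,x\rangle_B$ from each level to the next finer one. The V-cycle bound of Nabben and Rooch thus follows, with the same constant, from one orthogonal splitting, one induction and the Cauchy–Schwarz inequality.
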